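\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Graph Routing Bound on Channel Information Leakage under Approximate Blowfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blowfish privacy lets a data owner choose which pairs of databases must be hard to tell apart. Edwards, Rubinstein, Zhang and Zhou bounded the min-entropy leakage of pure Blowfish-private mechanisms by the component diameters of the resulting adjacency graph. This paper replaces diameters by the congestion of a routing of the graph. Our bound implies theirs, holds under the weaker hypothesis of $(\epsilon,\delta)$-privacy, and is attained to within one bit for every policy and all $\epsilon,\delta$. A variant controls high-probability and Shannon leakage, and comes with a coding theorem. We evaluate both bounds in single-letter form for a class of policies on $n$ records that includes unconstrained policies with any connected secret graph, and complete secret graphs with published counts. This determines worst-case min-entropy leakage to within $O(\log n)$ and worst-case Shannon leakage to within $O(\log^2 n)$, uniformly in $\delta$.
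\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy~\cite{DMNS} asks that a randomised mechanism respond similarly to databases that differ in a single record. The Blowfish framework of He \emph{et al.}~\cite{HMD} keeps this requirement, but derives the neighbouring pairs from a policy. The policy states which values are secret and which facts about the data, such as exact counts, are already public. Any simple graph can arise as the adjacency graph of a policy.

We ask how much a Blowfish-private mechanism can reveal about its whole input. Edwards \emph{et al.}~\cite{ERZZ} proved that its min-entropy leakage is at most $\log\sum_j e^{\epsilon d_j}$, where the $d_j$ are the diameters of the components of the adjacency graph. Their theorem requires pure privacy, and is shown to be tight on one family of graphs as $\epsilon\to0$. We improve it in three ways.
\begin{itemize}
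\item We determine worst-case min-entropy leakage to within one bit, on every graph, under approximate $(\epsilon,\delta)$-privacy.
\item On every graph we bound the leakage that remains when rare events are discounted, and we construct private mechanisms that transmit a corresponding number of databases reliably.
\item For policies on $n$ records, including policies with published counts, we obtain the exact leakage per record from an optimisation problem whose size does not depend on $n$. For each of these policies the diameter bound is too large by $\Omega(n)$.
\end{itemize}

The difficulty is that $\delta$ is a budget attached to each edge and shared by all responses. A violation on one edge is amplified exponentially with distance, so it matters both where violations occur and how many inputs depend on the same edge. We account for both effects by sending a random walk from every database and charging for congestion.

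After reviewing related work we fix definitions in Section~\ref{sec:bg}. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:proofs} proves them.

\subsection{Related Work}

For pure differential privacy, Barthe and K\"opf~\cite{BK} bounded min-entropy leakage by covering the input space with balls. Alvim \emph{et al.}~\cite{Alvim} obtained tight bounds for distance-regular and vertex-transitive graphs. ElSalamouny \emph{et al.}~\cite{ECP} treated arbitrary graphs for a region of priors, with equality when their tight-constraints mechanism exists. Fernandes \emph{et al.}~\cite{FMPD} studied the largest leakage among all mechanisms private for a given metric. That quantity is the value of a linear program over channel matrices, whose size is exponential in $n$. At $\delta=0$ our min-entropy bound reduces to a weighted covering bound in the spirit of these works, and we do not count that endpoint as our contribution. The contributions are the treatment of $\delta>0$ on arbitrary graphs, the coding theorem, and the single-letter formulae.

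For Shannon information, McGregor \emph{et al.}~\cite{MMPRTV} showed that pure differential privacy leaks $O(\epsilon n)$. Using a code of large minimum distance, De~\cite{De} showed that approximate privacy can leak almost everything even when $\delta$ is exponentially small. Rogers \emph{et al.}~\cite{RRST} recovered bounds for product priors. Theorem~\ref{thm:rate} gives the exact trade-off between leakage and the exponent of $\delta$ for arbitrary priors, which to our knowledge was open even for differential privacy on bits. Wang \emph{et al.}~\cite{WYZ} related privacy to rate--distortion theory in a different problem, and our two-stage formula resembles successive refinement~\cite{EC}.

Several of our tools are borrowed. Charging for the congestion of random paths follows the multicommodity flow method for Markov chains~\cite{Sinclair}. The codes come from randomised rounding~\cite{RT} with expurgation, and sending unused probability to a null response is a common device. Neighbours induced by published counts are due to Kifer and Machanavajjhala~\cite{KM}, and the moves that describe them are minimal integer relations in the sense of Graver~\cite{Graver}. Averaging over automorphisms is the method of~\cite{Alvim,ERZZ}; we apply it to routings.

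\section{Background}\label{sec:bg}

Logarithms are natural, $u_+=\max\{u,0\}$, and all alphabets are finite. Throughout, $\epsilon>0$, $\delta\in[0,1]$ and $\alpha=e^{-\epsilon}$.

\subsection{Blowfish Privacy}

A database is a list of $n$ records with values in a set $\T$ of size $m$. A \emph{policy} $P=(G,\mathcal I)$ consists of a simple \emph{secret graph} $G$ on $\T$ and a set $\mathcal I\subseteq\T^n$ of permissible databases. Let $\Delta_T(D,D')=\{(i,D_i,D_i'):D_i\ne D_i'\}$ be the set of changes from $D$ to $D'$. The \emph{secret} changes, those along edges of $G$, form the subset $\Delta_S(D,D')$.

\begin{definition}[Adjacency~\cite{HMD,ERZZ}]\label{def:adj}
Databases $D,D'\in\mathcal I$ are adjacent if $\Delta_S(D,D')\neq\varnothing$ and no $D''\in\mathcal I$ satisfies either
\begin{enumerate}[label=(\roman*)]
\item $\varnothing\ne\Delta_S(D,D'')\subsetneq\Delta_S(D,D')$, or
\item $\Delta_S(D,D'')=\Delta_S(D,D')$ and $\Delta_T(D,D'')\subsetneq\Delta_T(D,D')$.
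\end{enumerate}
\end{definition}

As in~\cite{ERZZ}, we regard this as an undirected graph on $\X=\mathcal I$. It has $\ell=|\X|$ vertices and path distance $d$, with $d=\infty$ between components. An \emph{arc} is an ordered pair of adjacent vertices. A mechanism is a channel matrix $K_{x,z}=\Pr(Z=z\mid X=x)$.

\begin{definition}[Approximate Blowfish privacy]
A channel $K$ is \emph{$(\epsilon,\delta,P)$-private}, or simply \emph{private}, if for every arc $(x,x')$
\begin{equation}\label{eq:priv}
\sum_z\,(K_{x,z}-e^{\epsilon}K_{x',z})_+\le\delta .
\end{equation}
\end{definition}

Equivalently, $\Pr(Z\in A\mid x)\le e^\epsilon\Pr(Z\in A\mid x')+\delta$ for all sets $A$. Pure Blowfish privacy is the case $\delta=0$.

\subsection{Quantitative Information Flow}

For a prior $p$, the chances of guessing $X$ before and after seeing $Z$ are $V(X)=\max_xp(x)$ and $V(X|Z)=\sum_z\max_xp(x)K_{x,z}$. The \emph{min-entropy leakage} is $I_\infty(X;Z)=\log(V(X|Z)/V(X))$~\cite{Smith}. To discount events of probability $\eta\in[0,1)$ we use a channel version of smooth max-information~\cite{BCR},
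\[
\Lk_\eta(K)=\log\min\Big\{\sum_zM_z:\ M\ge0,\ \ \sum_z(K_{x,z}-M_z)_+\le\eta\ \text{ for all }x\Big\}.
\]
Since $K_{x,z}\le M_z+(K_{x,z}-M_z)_+$, every prior satisfies
\begin{equation}\label{eq:vuln}
V(X|Z)\le e^{\Lk_\eta(K)}\,V(X)+\eta .
\end{equation}
In particular $I_\infty(X;Z)\le\Lk_0(K)=\log\sum_z\max_xK_{x,z}$, with equality for the uniform prior. We write $\Lk^*_\eta$ for the supremum of $\Lk_\eta(K)$ over private channels. We write $\mathcal S^*$ for the supremum of the Shannon information $I(X;Z)$ over private channels and priors.

A channel \emph{transmits $C\subseteq\X$ with error $\eta$} if each $y\in C$ is also a response and $K_{y,y}\ge1-\eta$. In that case, for $\eta'<1-\eta$ and $X$ uniform on $C$,
\begin{equation}\label{eq:code}
\Lk_{\eta'}(K)\ge\log|C|+\log(1-\eta-\eta'),\qquad
I(X;Z)\ge\log|C|-\eta\log\ell-\log2 .
\end{equation}
The first inequality holds because $M_y\ge K_{y,y}-\eta'$, and the second is Fano's inequality.

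\subsection{Pure Blowfish Privacy Implies Bounded Information Leakage}

Suppose the adjacency graph has components of diameters $d_1,\dots,d_q$. Main Theorem~3 of~\cite{ERZZ} states that, when $\delta=0$, every private channel and prior satisfy
\begin{equation}\label{eq:old}
I_\infty(X;Z)\le\log\sum_{j=1}^qe^{\epsilon d_j}.
\end{equation}
No bound in terms of diameters alone can hold when $\delta>0$. The channel that reveals $X$ with probability $\delta$, and otherwise says nothing, is private and has $\Lk_0\ge\log(\delta\ell)$.

\section{Main Results}\label{sec:main}

Main Theorem~\ref{thm:main} applies to every policy, and Theorem~\ref{thm:rate} evaluates it for policies on many records. Both are proved in Section~\ref{sec:proofs}.

\begin{definition}[Routing number]
A \emph{routing} assigns to each $y\in\X$ a finitely supported distribution on walks $x_0=y,x_1,\dots,x_T$ in the adjacency graph. The length $T\ge0$ may be random. For an integer $r\geq0$, the loads on vertices and arcs are
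\[
\mu(x)=\max_y\E_y\big[e^{\epsilon T}\mathbf 1\{x_T=x\}\big],\qquad
\lambda(x,x')=\max_y\E_y\sum_{r\le t<T}e^{\epsilon t}\,\mathbf 1\{x_t=x,\ x_{t+1}=x'\}.
\]
The \emph{routing number} $\Phi_r$ is the minimum over routings of the cost $\sum_x\mu(x)+\delta\sum_{(x,x')}\lambda(x,x')$.
\end{definition}

The first $r$ steps of a walk place no load on arcs. Loads are maxima over $y$, so walks from different databases may share a vertex or arc at no extra cost.

\begin{maintheorem}[Information leakage of approximately Blowfish-private mechanisms]\label{thm:main}
Let $P$ be any policy and $r\ge0$ an integer, and put $\eta_r=\delta(e^{\epsilon r}-1)/(e^\epsilon-1)$.
\begin{enumerate}[label=(\alph*)]
\item Every private channel and every prior satisfy
\[
I_\infty(X;Z)\le\log\Phi_0 .
\]
More generally $\Lk^*_\eta\le\log\Phi_r$ if $\eta_r\le\eta<1$, and $\mathcal S^*\le\log(4\Phi_r)+\eta_r\log\ell$ if $\eta_r\le1/2$.
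\item Some private channel has $I_\infty(X;Z)\ge\log\Phi_0-\log(1+e^{-\epsilon})$ under the uniform prior.
\item Let $0<\eta\le1/2$ and $\Lambda=2^{15}\eta^{-4}\log^2(2\ell)$. If $\delta=0$ or $\delta e^{\epsilon r}\ge\Lambda$, then some private channel transmits at least $\Phi_r/\Lambda$ databases with error $\eta$.
\end{enumerate}
\end{maintheorem}

Any routing gives an upper bound. Suppose component $j$ has $\ell_j$ vertices and radius $\rho_j$, and route along a breadth-first tree to a centre. Each of the $\ell_j-1$ tree arcs is used at a time less than $\rho_j$, so
\[
I_\infty(X;Z)\le\log\sum_{j=1}^qe^{\epsilon\rho_j}\big(1+\alpha\delta(\ell_j-1)\big).
\]
As $\rho_j\le d_j$, this implies~\eqref{eq:old}. By part~(b), the best routing is within one bit of the truth for every policy.

Part~(c) is the counterpart of the discounted bounds in~(a). When $\delta=0$, taking $\eta=1/(3\log(2\ell))$ in~\eqref{eq:code} gives $\mathcal S^*\ge\log\Phi_0-6\log\log(2\ell)-O(1)$. Worst-case Shannon and min-entropy leakage therefore nearly agree on every graph. When $\delta>0$, the largest $r$ with $\eta_r\le\eta$ satisfies $\delta e^{\epsilon r}\ge\eta(1-\alpha)$. So the bound $\Phi_r$ is met, up to the factor $\Lambda$, by a channel whose $\delta$ is larger by at most the factor $\Lambda/(\eta(1-\alpha))$. On general graphs we do not remove this change in $\delta$. It has no effect on the rates below.

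\begin{example}\label{ex:spider}
Join $k$ paths of length $j$ at a common centre. A walk from a tip either ends in its own leg, or uses that leg's arc into the centre at a time at least $j-1$. Hence $\Phi_0\ge k\min\{1,\delta e^{\epsilon(j-1)}\}$. For fixed $\epsilon$, take $k=\lceil e^{2\epsilon j}\rceil$ and $\delta=e^{-\epsilon(j-1)}$. Then $\Lk_0^*\geq2\epsilon j-\log2$, although pure privacy leaks at most $\epsilon j$ and $\log(\delta\ell)=\epsilon j+O(\log j)$. The two sources of leakage can thus compound.
\end{example}

We turn to policies on many records.

\begin{definition}[Count-constrained family]\label{def:family}
Fix a secret graph $G$ on $m\ge2$ values, a map $\phi:\T\to\mathbb Z^k$ and a vector $\beta$. Let $\mathcal Q$ be the set of distributions $Q$ on $\T$ with $\E_Q\phi=\beta$. Assume that
\begin{enumerate}[label=(\roman*)]
\item values $u,v$ with $\phi(u)\ne\phi(v)$ are adjacent in $G$;
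\item each level set of $\phi$ induces a connected subgraph of $G$; and
\item $\mathcal Q$ contains a distribution $Q^\circ$ of full support.
\end{enumerate}
The family consists of the policies $(G,\mathcal I_n)$ with $\mathcal I_n=\{D\in\T^n:\sum_i\phi(D_i)=n\beta\}$, for those $n\geq2$ with $\mathcal I_n\ne\varnothing$.
\end{definition}

Constant $\phi$ gives every unconstrained policy with a connected secret graph. Complete $G$ allows any published counts, sums or marginals that satisfy~(iii).

A \emph{move} is a non-empty multiset of ordered edges $(u_i,v_i)$ of $G$ with $\sum_i(\phi(v_i)-\phi(u_i))=0$, minimal under inclusion. There are finitely many moves by Dickson's lemma. Attaching arbitrary labels $b_i\in\T$ to a move gives the vector $\sum_i(\mathbf e_{b_i,v_i}-\mathbf e_{b_i,u_i})\in\mathbb Z^{\T\times\T}$, where the $\mathbf e_{b,u}$ are unit vectors. These vectors form a finite symmetric set $\Xi$, and
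\[
\|f\|=\min\Big\{\sum_{\xi\in\Xi}a_\xi:\ f=\sum_{\xi\in\Xi}a_\xi\xi,\ a\ge0\Big\}
\]
is a norm on its span. We set $\|f\|=\infty$ outside the span.

For a distribution $\pi$ on $\T\times\T$, let $I(\pi)$ be the mutual information of its coordinates. Let $\hat Q$ be the copy of $Q$ on the diagonal. For $s\in[0,\infty]$ define
\begin{equation}\label{eq:Rs}
R(s)=\max_{Q\in\mathcal Q}\ \min_{\substack{\pi_0,\pi_1\\ \|\pi_0-\hat Q\|\le s}}
\max\Big\{I(\pi_0),\ I(\pi_1)+\epsilon\|\pi_0-\hat Q\|+\epsilon\|\pi_1-\pi_0\|\Big\},
\end{equation}
where $\pi_0,\pi_1$ are distributions on $\T\times\T$. The inner minimum, denoted $R(Q,s)$, is a convex program. By the triangle inequality,
\[
R(\infty)=\max_{Q\in\mathcal Q}\ \min_\pi\big(I(\pi)+\epsilon\|\pi-\hat Q\|\big).
\]

\begin{theorem}[Exact leakage rates]\label{thm:rate}
Fix a count-constrained family, $\epsilon>0$ and $\eta\in(0,1)$, and let $s=\log(1/\delta)/(\epsilon n)$. Uniformly in $\delta\in[0,1]$,
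\begin{align}
\Lk_0^*&=\max\{nR(\infty),\ \log(\delta\ell)\}+O(\log n),\label{eq:rate0}\\
\Lk_\eta^*&=nR(s)+O(\log^2n),\qquad \mathcal S^*=nR(s)+O(\log^2n).\label{eq:rate1}
\end{align}
When $\delta=0$, all three quantities equal $nR(\infty)+O(\log n)$.
\end{theorem}

By~\eqref{eq:rate0}, the compounding of Example~\ref{ex:spider} does not occur in these families.

\begin{example}
Consider differential privacy on $\{0,1\}^n$, and let $H_2$ be the binary entropy. Then
\[
R(s)=\max\Big\{\log\frac{2}{1+e^{-\epsilon}},\ \log2-H_2(\min\{s,\tfrac12\})\Big\}.
\]
For the upper bound, let $\pi_1$ and $\pi_0$ flip the bit with probabilities $p^*=1/(1+e^\epsilon)$ and $\min\{s,p^*\}$. For the lower bound, take $Q$ uniform, use Fano's inequality, and note that $p^*$ minimises $\epsilon p-H_2(p)$.

The first term is the rate of Alvim \emph{et al.}~\cite{Alvim}, and the second quantifies the effect found by De~\cite{De}. At $\epsilon=1$, min-entropy leakage leaves its pure rate near $\delta=e^{-0.313n}$. Shannon leakage keeps that rate until about $\delta=e^{-0.095n}$.
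\end{example}

\begin{example}
Consider a $2\times2$ table whose row and column totals are published and all equal $n/2$. Here $\T=\{0,1\}^2$, $G$ is complete and $\phi(u)=u$. A move consists of two opposite changes, or of two single-bit changes together with one or two double-bit changes. So a move alters the parity of at most two records. Since every record's parity can differ between permissible databases, \eqref{eq:old} is at least $\epsilon n/2$. In contrast,
\[
\log\frac2{1+e^{-\epsilon/2}}\le R(\infty)\le\frac\epsilon4 ,
\]
and these bounds agree to first order in $\epsilon$.

For the lower bound take $Q$ uniform. If the parities disagree with probability $p$ under $\pi$, then $I(\pi)\ge\log2-H_2(p)$ and $\|\pi-\hat Q\|\ge p/2$. For the upper bound, note that $Q(u)=Q(\bar u)$ for every $Q\in\mathcal Q$, where $\bar u$ is the complement of $u$. The change $u\to\bar u$ and the two single-bit changes of $\bar u$ form a move. Label its changes by their initial values, weight it by $Q(u)/4$, and sum over $u$. This reaches a product distribution with total weight $1/4$.
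\end{example}

\begin{remark}
The bound~\eqref{eq:old} is too large by $\Omega(n)$ in every count-constrained family. Let $Q$ attain $R(\infty)$, which is positive because $R(Q^\circ,\infty)>0$, and put $a=\|Q\otimes Q-\hat Q\|>0$. By Lemma~\ref{lem:moves} below, the adjacency graphs are connected and contain databases with types tending to $Q$. Such a database and a random rearrangement of it have joint type tending to $Q\otimes Q$. One step changes a joint type by at most $1/n$ in norm, so the diameter is at least $(a-o(1))n$. On the other hand $\pi=(1-\theta)Q\otimes Q+\theta\hat Q$ has $I(\pi)\le m\theta^2$ by the $\chi^2$ bound. For small $\theta>0$ this gives $R(\infty)\le m\theta^2+\epsilon(1-\theta)a<\epsilon a$.
\end{remark}

We end this section by showing that the factor $\Lambda$ must grow like a power of $\log\ell$.

\begin{theorem}\label{thm:sharp}
There are policies with $\ell\to\infty$, and values of $\epsilon$, for which a channel that is private with $\delta=0$ transmits only $O(\Phi_0\log\log\ell/\log\ell)$ databases with error $1/2$.
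\end{theorem}

\begin{IEEEproof}
Let $e^\epsilon=p$ be prime. Take as vertices the one-dimensional subspaces of $\mathbb F_p^{2p+2}$, adjacent when distinct and orthogonal. Every simple graph is the adjacency graph of a policy~\cite[Theorem~4]{ERZZ}.

Any $2p+1$ vertices are orthogonal to a common vertex $x$. If all of them were transmitted, row $x$ would sum to at least $(2p+1)/(2p)>1$. So at most $2p$ are transmitted.

Every routing satisfies $1\le\sum_x\mu(x)\alpha^{d(x,y)}$ for each $y$. Each vertex has at most $\ell/p$ neighbours, so averaging over $y$ gives $1\le(1/\ell+2/p^2)\sum_x\mu(x)$. Hence $\Phi_0\ge p^2/3$. The claim follows because $\log\ell=\Theta(p\log p)$.
\end{IEEEproof}

\section{Graph Routing}\label{sec:proofs}

The upper bounds come from applying~\eqref{eq:priv} along each walk of a routing. For the lower bounds, duality supplies one candidate column of a channel matrix per database (Lemma~\ref{lem:columns}). We use all of these columns in part~(b) and a random selection in part~(c). In both cases a null response completes the rows (Lemma~\ref{lem:slack}). For Theorem~\ref{thm:rate} we reduce routings to single walks by symmetry, and then compare walks with straight segments between joint types.

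\paragraph{Standard tools}
Besides linear programming duality we use the following facts.
\begin{itemize}
\item \emph{Chernoff bound.} Let $\Sigma$ be a sum of independent variables in $[0,c]$ with $\E\Sigma\le M$. Then $\E e^{\Sigma/c}\le e^{2M/c}$, so $\Pr(\Sigma>2M+c\gamma)\le e^{-\gamma}$.
\item \emph{Types}~\cite[Chapter~2]{CK}. The type of a list is its empirical distribution, and there are $n^{O(1)}$ types and joint types. Let $J(y,x)$ be $n$ times the mutual information of the joint type of $y,x\in\T^n$. Let $[x]$ be the orbit of $x$ under permutations of the records, and $[x]_y$ its orbit under those that fix $y$. Then $|[x]|/|[x]_y|$ equals $e^{J(y,x)}$ up to a factor $n^{O(1)}$.
\item \emph{Mutual information}~\cite{CK}. $I(\pi)$ is convex when the first marginal is fixed. It changes by $O(\tau\log(1/\tau))$ when $\pi$ changes by $O(\tau)$, for $\tau\le1/2$.
\item \emph{Hoffman's bound}~\cite{Hoffman}. For each matrix $A$ there is a constant $c$ such that, whenever $\{u:Au\le b\}$ is non-empty, every point $u_0$ is within $c\|(Au_0-b)_+\|_\infty$ of it.
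\end{itemize}

\subsection{Technical Routing Lemmata}

\begin{lemma}\label{lem:columns}
For every $r$ there are a set $Y\subseteq\X$ and weights $w_y\in(0,1]$ with $\sum_{y\in Y}w_y=\Phi_r$, together with functions $h_y\geq0$ on vertices and $\sigma_y\in[0,\alpha^r]$ on arcs, such that for all vertices $x$ and arcs $(x,x')$:
\begin{enumerate}[label=(\alph*)]
\item $h_y(y)=1$ and $h_y(x)\le\alpha^{d(x,y)}$;
\item $h_y(x)\le e^\epsilon h_y(x')+\sigma_y(x,x')$;
\item $\sum_yw_yh_y(x)\le1$ and $\sum_yw_y\sigma_y(x,x')\le\delta$;
\item $\sum_{y:\,d(x,y)\le r}w_y\alpha^{d(x,y)}\le1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Deleting a closed subwalk keeps the endpoint, shortens the walk, and delays no remaining step. It therefore increases no load, and we may restrict routings to simple paths. So $\Phi_r$ is the value of a finite linear program. Its variables are $\mu$, $\lambda$ and non-negative weights on the paths from each $y$. The weights for each $y$ total at least one, and there is a load constraint for each $y$ and each vertex or arc.

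Duality gives non-negative numbers $w_y$, $g_y(x)$ and $\nu_y(x,x')$ with $\sum_yw_y=\Phi_r$, $\sum_yg_y(x)\le1$, $\sum_y\nu_y(x,x')\le\delta$, and
\begin{equation}\label{eq:dual}
w_y\le e^{\epsilon T}g_y(x_T)+\sum_{r\le t<T}e^{\epsilon t}\nu_y(x_t,x_{t+1})
\end{equation}
for every simple path from $y$. By deleting closed subwalks, \eqref{eq:dual} holds for all walks from $y$. A shortest path gives $w_y\alpha^{d(x,y)}\le g_y(x)$ whenever $d(x,y)\le r$. This proves~(d), and also $w_y\le1$.

Let $Y=\{y:w_y>0\}$. For $y\in Y$ put $\sigma_y=\min\{\nu_y/w_y,\alpha^r\}$ and
\[
h_y(x)=\sup\ \alpha^T\Big(1-\sum_{0\le t<T}e^{\epsilon t}\sigma_y(x_t,x_{t+1})\Big)_+ .
\]
The supremum is over walks from $y$ to $x$, and is zero if there are none. Property~(a) is immediate. Appending the arc $(x,x')$ to a walk of value $v$ gives a walk of value at least $\alpha(v-\sigma_y(x,x'))$, which proves~(b).

The second half of~(c) follows from $w_y\sigma_y\le\nu_y$. For the first half we show $w_yh_y\le g_y$. If a walk has a step at a time $t\ge r$ with $\sigma_y=\alpha^r$, its value is zero. Otherwise $\sigma_y=\nu_y/w_y$ on all steps with $t\geq r$, and~\eqref{eq:dual} bounds its value by $g_y(x_T)/w_y$.
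\end{IEEEproof}

\begin{lemma}\label{lem:slack}
If $u'\le e^\epsilon u+\sigma$ and $(1+\alpha)u'\le\kappa$, then $\kappa-u\le e^\epsilon(\kappa-u')+\alpha\sigma$.
\end{lemma}

\begin{IEEEproof}
We have $\kappa-u\le\kappa-\alpha u'+\alpha\sigma$, and
$e^\epsilon(\kappa-u')-(\kappa-\alpha u')=(e^\epsilon-1)(\kappa-(1+\alpha)u')\ge0$.
\end{IEEEproof}

\subsection{Walks under Count Constraints}

Here we fix a count-constrained family and take $n$ large. Implied constants do not depend on $n$, $\delta$, $r$, or the databases and distributions involved. We write $A\lesssim B$ for $A\le n^{O(1)}B$.

\begin{lemma}\label{lem:moves}
\begin{enumerate}[label=(\alph*)]
\item Two databases in $\mathcal I_n$ are adjacent exactly when their changes form a move. In particular all degrees are $n^{O(1)}$.
\item Two databases in $\mathcal I_n$ that differ in $j$ records are at distance at most $mj$.
\item For each $c\geq0$ there is a constant $a$ such that, for all $n\ge a$ and $Q\in\mathcal Q$, some database in $\mathcal I_n$ has histogram $N\ge(n-a)Q+c$ in every entry. It satisfies $\|N-nQ\|_1\le2a$.
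\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Non-secret changes preserve $\phi$. So a set of secret changes to $D$ equals $\Delta_S(D,D'')$ for some $D''\in\mathcal I_n$ exactly when its $\phi$-differences sum to zero, and then no other changes are needed. Condition~(i) of Definition~\ref{def:adj} thus excludes exactly the secret differences that are not moves. Condition~(ii) excludes exactly the pairs with a non-secret change.

(b) The changes that alter $\phi$ are secret and sum to zero, so they split into at most as many moves as there are such changes. Every other change can be made along a path in a level set, each step of which is a move.

(c) The integer solutions of $\sum_uf(u)=0$, $\sum_uf(u)\phi(u)=0$ form a lattice that spans the real solutions. So every real solution is within a constant $c_0$ of an integer one in every entry. The vector $(n-a)Q+aQ^\circ$ differs from the histogram of any member of $\mathcal I_n$ by a real solution. It is therefore within $c_0$ of an integer vector $N$ with total $n$ and $\phi$-sum $n\beta$. Choose an integer $a$ with $a\min_uQ^\circ(u)\ge c+c_0$. The last claim holds because $N-(n-a)Q$ is non-negative with total $a$.
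\end{IEEEproof}

For a walk $\Gamma=(x_0,\dots,x_T)$ define
\[
W_r(\Gamma)=e^{J(x_0,x_T)+\epsilon T}+\delta\sum_{r\le t<T}e^{J(x_0,x_t)+\epsilon t},
\]
and let $W_r(y)$ be its infimum over walks from $y$. Permutations of the records are automorphisms of the adjacency graph, so $W_r$ is constant on each orbit $[y]$.

\begin{lemma}\label{lem:sym}
$\Phi_r\lesssim\max_yW_r(y)\lesssim\Phi_r$.
\end{lemma}

\begin{IEEEproof}
In each orbit choose a vertex $y$ and a walk $\Gamma$ from $y$ with $W_r(\Gamma)\le2W_r(y)$. Route each $y'\in[y]$ along the image of $\Gamma$ under a uniformly random permutation taking $y$ to $y'$. The image of $x_t$ is uniform on a subset of $[x_t]$ of size $|[x_t]_y|$. So the vertex loads due to this orbit total at most $e^{\epsilon T}|[x_T]|/|[x_T]_y|$. Its arc loads total at most the maximum degree times $\sum_{r\le t<T}e^{\epsilon t}|[x_t]|/|[x_t]_y|$. Summing over the $n^{O(1)}$ orbits proves the first inequality.

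Conversely, fix $y$. For any $x$, grouping the members of $[y]$ by their joint type with $x$ gives $\sum_{y'\in[y]}e^{J(y',x)}\lesssim|[y]|$. An optimal routing therefore satisfies
\[
|[y]|\,W_r(y)\le\sum_{y'\in[y]}\E_{y'}W_r(\Gamma)
\le\sum_{y'\in[y]}\Big(\sum_x\mu(x)e^{J(y',x)}+\delta\sum_{(x,x')}\lambda(x,x')e^{J(y',x)}\Big)
\lesssim|[y]|\,\Phi_r .
\]
\end{IEEEproof}

\begin{lemma}\label{lem:track}
Let $y\in\mathcal I_n$ have type $Q$, and let $\pi_0,\pi_1$ be distributions with $L=\|\pi_0-\hat Q\|+\|\pi_1-\pi_0\|<\infty$. Let $\pi(\tau)$ run at unit speed along the segments from $\hat Q$ to $\pi_0$ to $\pi_1$, and stay at $\pi_1$ for $\tau\ge L$. Then $L=O(1)$, and there is a walk from $y$ of length $nL+O(1)$ such that the joint type of $(y,x_t)$ is $\pi(t/n)+O(1/n)$ for all $t$.
\end{lemma}

\begin{IEEEproof}
A norm is bounded on bounded subsets of a finite-dimensional space, so $L=O(1)$. For $\tau\le L$ write $\pi(\tau)=\hat Q+\sum_\xi A_\xi(\tau)\xi$, where the $A_\xi$ are continuous, non-negative and non-decreasing, with $\sum_\xi A_\xi(\tau)=\tau$.

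We first set aside spare records so that every labelled move stays available. Let $c_1=\sum_{\xi}\|\xi\|_\infty$, let $c_2$ be the largest size of a move, and put $c=c_1+c_2$. Apply Lemma~\ref{lem:moves}(c) with $mc$ in place of $c$, and put $n'=n-a$. By Lemma~\ref{lem:moves}(b), a walk of $O(1)$ steps leads from $y$ to a database with histogram at least $n'Q+mc$. For all $b\ne u$, give the label $b$ to $c$ of its records with value $u$. Label every other record by its value. The labels agree with $y$ outside $O(1)$ records, and the histogram $N'$ of (label, value) pairs satisfies $N'\ge n'\hat Q+c$ and $N'=n\hat Q+O(1)$.

Now let $\tau$ increase from $0$ to $L$. Each time $\lfloor n'A_\xi(\tau)\rfloor$ increases, perform a labelled move with vector $\xi$, breaking ties arbitrarily. The number of uses of $\xi$ is always within one of $n'A_\xi(\tau)$. So the current histogram is within $c_1$, in every entry, of
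\[
N'+n'(\pi(\tau)-\hat Q)\ \ge\ n'\pi(\tau)+c .
\]
Every (label, value) pair is therefore held by at least $c_2$ records, and the next move can be performed. At parameter $\tau$ the walk has taken $n\tau+O(1)$ steps, and its joint histogram with $y$ is $n\pi(\tau)+O(1)$. As $\pi(\cdot)$ is Lipschitz, the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:cont}
If $Q\in\mathcal Q$ and $s\geq0$ each change by $O(\tau)$, where $\tau\le1/2$, then $R(Q,s)$ changes by $O(\tau\log(1/\tau))$. The same holds for $R(Q,\infty)$.
\end{lemma}

\begin{IEEEproof}
Write $\pi_0=\hat Q+\sum a_\xi\xi$ and $\pi_1=\pi_0+\sum a'_\xi\xi$. Replacing the norms in~\eqref{eq:Rs} by $\sum a_\xi$ and $\sum a'_\xi$, and minimising over $a,a'\geq0$, leaves the value unchanged. The remaining constraints are $\pi_0,\pi_1\ge0$ and, for finite $s$, $\sum a_\xi\le s$. They define a polyhedron that contains the origin, has a fixed matrix, and has right-hand side linear in $(Q,s)$. By Hoffman's bound, an optimum for one pair $(Q,s)$ is within $O(\tau)$ of a feasible point for the other. Continuity of $I$ completes the proof.
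\end{IEEEproof}

\subsection{Proof of Main Theorem~\ref{thm:main}}

\emph{Part (a).} Let $K$ be private and put $S_z(x,x')=(K_{x,z}-e^\epsilon K_{x',z})_+$. Iterating $K_{x,z}\le e^\epsilon K_{x',z}+S_z(x,x')$ along a walk from $y$ gives
\[
K_{y,z}\le e^{\epsilon T}K_{x_T,z}+\sum_{0\le t<T}e^{\epsilon t}S_z(x_t,x_{t+1}).
\]
Take an optimal routing and define
\[
M_z=\sum_x\mu(x)K_{x,z}+\sum_{(x,x')}\lambda(x,x')S_z(x,x').
\]
By~\eqref{eq:priv}, $\sum_zM_z\le\Phi_r$. Averaging over the walk from $y$ gives
\[
(K_{y,z}-M_z)_+\le\E_y\sum_{0\le t<\min\{r,T\}}e^{\epsilon t}S_z(x_t,x_{t+1}),
\]
and the sum of this over $z$ is at most $\eta_r$. Hence $\Lk_\eta(K)\le\log\Phi_r$ for $\eta\geq\eta_r$. As $\eta_0=0$, the bound on $I_\infty$ follows from~\eqref{eq:vuln}.

For the Shannon bound, introduce a bit $U$ with $\Pr(Z=z,U=1\mid X=x)=(K_{x,z}-M_z)_+$. Then $\Pr(U=1\mid X=x)\le\eta_r\le1/2$, so $\Pr(Z=z\mid X=x,U=0)\le2M_z$. Mutual information is at most the largest relative entropy of a row from any fixed distribution. Taking that distribution proportional to $M$ gives $I(X;Z\mid U=0)\le\log(2\Phi_r)$. Therefore
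\[
I(X;Z)\le H(U)+I(X;Z\mid U)\le\log2+\eta_r\log\ell+\log(2\Phi_r).
\]

\emph{Part (b).} Apply Lemma~\ref{lem:columns} with $r=0$. On the responses $Y\cup\{\bot\}$ define
\[
K_{x,y}=\frac{w_yh_y(x)}{1+\alpha},\qquad u(x)=\sum_{y\in Y}K_{x,y},\qquad K_{x,\bot}=1-u(x).
\]
We have $(1+\alpha)u(x)\le1$, so $K$ is a channel. Fix an arc $(x,x')$. By Lemma~\ref{lem:columns}(b,c), the responses in $Y$ contribute at most $\delta/(1+\alpha)$ to~\eqref{eq:priv}. The reverse arc gives $u(x')\le e^\epsilon u(x)+\delta/(1+\alpha)$. By Lemma~\ref{lem:slack} with $\kappa=1$, the response $\bot$ contributes at most $\alpha\delta/(1+\alpha)$. So $K$ is private, and $e^{\Lk_0(K)}\ge\sum_yK_{y,y}=\Phi_0/(1+\alpha)$.

\emph{Part (c).} Put
\[
\gamma=3\log(2\ell),\qquad \zeta=\frac{\eta^2}{16\gamma},\qquad p=\frac{\zeta^2}4 ,
\]
so that $\Lambda\ge2/p$. If $\Phi_r\le\Lambda$, one database and a constant channel suffice. We may thus assume $p\Phi_r\ge2$. If $\delta>0$ then $\alpha^r\le\delta/\Lambda\le\delta\zeta^2$. If $\delta=0$ then $\Phi_r$ does not depend on $r$, so we may increase $r$ until $\alpha^r\le\zeta^2$. Apply Lemma~\ref{lem:columns}, noting that $\sigma_y=0$ when $\delta=0$. In both cases $\alpha^r\le\zeta^2$ and $\sigma_y\le\delta\zeta^2$.

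We first choose the code. Form $S\subseteq Y$ by including each $y$ independently with probability $pw_y$. By Lemma~\ref{lem:columns}(c) and the Chernoff bound, each of the inequalities
\begin{equation}\label{eq:good}
\sum_{y\in S:\,h_y(x)\le\zeta}h_y(x)\le2p+\zeta\gamma\le\frac{\eta^2}8,\qquad
\sum_{y\in S}\sigma_y(x,x')\le2p\delta+\delta\zeta^2\gamma\le\frac{\delta\eta^2}8
\end{equation}
fails with probability at most $e^{-\gamma}$. There are at most $\ell^2$ vertices and arcs in total, so all of them hold except with probability $1/(8\ell)$.

Let $C$ consist of those $y\in S$ for which no other $y'\in S$ has $\alpha^{d(y,y')}>\zeta^2$. Any such $y'$ has $d(y,y')<r$, so by Lemma~\ref{lem:columns}(d) the candidates have total weight at most $\zeta^{-2}$. A sampled $y$ is therefore discarded with probability at most $p\zeta^{-2}=1/4$, and $\E|C|\ge3p\Phi_r/4$. Outcomes that violate~\eqref{eq:good} contribute at most $1/8$ to this expectation. We can thus fix an outcome satisfying~\eqref{eq:good} with $|C|\ge p\Phi_r/2\ge\Phi_r/\Lambda$. By Lemma~\ref{lem:columns}(a) and the triangle inequality, each $x$ has at most one $y\in C$ with $h_y(x)>\zeta$.

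We next define the channel. Let $B=2/\eta$, $\theta=1-\eta/2$ and $\psi(v)=Bv/(1+Bv)$ for $v\geq0$. The function $\psi$ is increasing and $B$-Lipschitz, and
\begin{equation}\label{eq:psi}
\psi(e^\epsilon v)\le e^\epsilon\psi(v),\qquad 1-\psi(\alpha v)\le e^\epsilon(1-\psi(v)).
\end{equation}
Set $K_{x,y}=\theta\psi(h_y(x))$ for $y\in C$, and $K_{x,\bot}=1-\sum_{y\in C}K_{x,y}$. Then $K_{y,y}=(1-\eta/2)/(1+\eta/2)\ge1-\eta$. On every arc, Lemma~\ref{lem:columns}(b) and~\eqref{eq:psi} give
\begin{equation}\label{eq:col}
K_{x,y}\le e^\epsilon K_{x',y}+B\sigma_y(x,x').
\end{equation}

It remains to examine the null response. Fix a vertex $x'$, let $y_0\in C$ maximise $h_y(x')$, and put $u(x)=\sum_{y\in C\setminus\{y_0\}}K_{x,y}$. For every $x$,
\begin{equation}\label{eq:null}
K_{x,\bot}=\theta\big(1-\psi(h_{y_0}(x))\big)+\big(\eta/2-u(x)\big).
\end{equation}
By~\eqref{eq:good}, $u(x')\le B\eta^2/8=\eta/4$. In particular $K_{x',\bot}\ge0$, and since $x'$ was arbitrary, $K$ is a channel.

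Now let $(x,x')$ be an arc. We have $h_{y_0}(x)\ge\alpha h_{y_0}(x')-\sigma_{y_0}(x',x)$, so~\eqref{eq:psi} gives
\[
1-\psi(h_{y_0}(x))\le e^\epsilon\big(1-\psi(h_{y_0}(x'))\big)+B\sigma_{y_0}(x',x).
\]
Sum~\eqref{eq:col} for the reverse arc over $y\ne y_0$, and apply Lemma~\ref{lem:slack} with $\kappa=\eta/2$. This gives
\[
\eta/2-u(x)\le e^\epsilon\big(\eta/2-u(x')\big)+B\sum_{y\in C\setminus\{y_0\}}\sigma_y(x',x).
\]
Combining these with~\eqref{eq:col}, \eqref{eq:null} and~\eqref{eq:good}, the left side of~\eqref{eq:priv} is at most
\[
B\sum_{y\in C}\big(\sigma_y(x,x')+\sigma_y(x',x)\big)\le\frac{\delta\eta}2\le\delta .
\]
So $K$ is private and transmits $C$ with error $\eta$.

\subsection{Proof of Theorem~\ref{thm:rate}}

All quantities are bounded when $n$ is bounded, so we take $n$ large.

\emph{Upper bounds on $\Phi_r$.} Let $y$ have type $Q$. Take distributions $\pi_0,\pi_1$ with $L_0=\|\pi_0-\hat Q\|\le r/n$ and $L=L_0+\|\pi_1-\pi_0\|<\infty$, and follow the walk of Lemma~\ref{lem:track}. With $F(\tau)=I(\pi(\tau))+\epsilon\tau$, we have
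\[
J(y,x_t)+\epsilon t=nF(t/n)+O(\log n).
\]
Vectors in $\Xi$ do not change the first marginal, so $F$ is convex on $[L_0,L]$. For $r\le t\le T$ the right side is therefore at most $n\max\{F(L_0),F(L)\}+O(\log n)$. As $T=O(n)$ and $\delta\le1$,
\[
W_r(y)\lesssim e^{n(I(\pi_1)+\epsilon L)}+\delta e^{\epsilon r}e^{nI(\pi_0)}.
\]
For $r=0$, take $\pi_0=\hat Q$, so that $e^{nI(\pi_0)}\lesssim|[y]|\le\ell$, and optimise $\pi_1$. When $\delta e^{\epsilon r}\le1$, take the pair attaining $R(Q,r/n)$. Lemma~\ref{lem:sym} then yields
\begin{equation}\label{eq:up}
\Phi_0\lesssim e^{nR(\infty)}+\delta\ell,\qquad\qquad
\Phi_r\lesssim e^{nR(r/n)}\quad\text{if }\delta e^{\epsilon r}\le1 .
\end{equation}

\emph{Lower bounds on $\Phi_r$.} Consider any walk $\Gamma$ from a database $y$ of type $Q$, and let $\pi^{(t)}$ be the joint type of $(y,x_t)$. Then $\pi^{(0)}=\hat Q$, and $\|\pi^{(t+1)}-\pi^{(t)}\|\le1/n$ by Lemma~\ref{lem:moves}(a). The endpoint term gives $W_0(\Gamma)\ge e^{nR(Q,\infty)}$. The term at time zero gives $W_0(\Gamma)\ge\delta e^{J(y,y)}\gtrsim\delta|[y]|$, also when $T=0$.

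Suppose $\delta e^{\epsilon r}\ge1$, and put $\pi_0=\pi^{(\min\{r,T\})}$ and $\pi_1=\pi^{(T)}$. This pair is feasible for $R(Q,r/n)$, and its two norms total at most $T/n$. We have $W_r(\Gamma)\ge e^{nI(\pi_1)+\epsilon T}$. We also have $W_r(\Gamma)\ge e^{nI(\pi_0)}$, from the endpoint term if $T\le r$ and from the term $t=r$ otherwise. Hence $W_r(\Gamma)\ge e^{nR(Q,r/n)}$.

Some orbit has size $\gtrsim\ell$. By Lemma~\ref{lem:moves}(c), some database has type within $O(1/n)$ of a maximiser in~\eqref{eq:Rs}. Lemmata~\ref{lem:sym} and~\ref{lem:cont} therefore give
\begin{equation}\label{eq:low}
\Phi_0\gtrsim e^{nR(\infty)}+\delta\ell,\qquad\qquad
\Phi_r\gtrsim e^{nR(r/n)}\quad\text{if }\delta e^{\epsilon r}\ge1 .
\end{equation}

\emph{Leakage.} Equation~\eqref{eq:rate0} follows from~\eqref{eq:up}, \eqref{eq:low} and Main Theorem~\ref{thm:main}(a,b).

For the other claims we use part~(c) with error $1/n$. Since $\log\ell=O(n)$, we have $\Lambda=n^{O(1)}$, and the corrections in~\eqref{eq:code} are $O(1)$. If $\delta=0$, parts~(a) and~(c) with $r=0$ show that $\Lk^*_\eta$ and $\mathcal S^*$ equal $\log\Phi_0+O(\log n)$, as required.

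If $\delta>0$, let $r_-=\max\{0,\lfloor ns-c\log n\rfloor\}$ and $r_+=\lceil ns+c\log n\rceil$. For a large enough constant $c$ we have $\delta e^{\epsilon r_-}\le1$, $\eta_{r_-}\le1/n\le\eta$ and $\delta e^{\epsilon r_+}\ge\Lambda$. Use part~(a) and~\eqref{eq:up} at $r_-$, and part~(c), \eqref{eq:code} and~\eqref{eq:low} at $r_+$. These place both $\Lk^*_\eta$ and $\mathcal S^*$ between
\[
nR(r_+/n)-O(\log n)\qquad\text{and}\qquad nR(r_-/n)+O(\log n).
\]
Since $r_\pm/n=s+O(\log n/n)$, Lemma~\ref{lem:cont} gives~\eqref{eq:rate1}.

\section{Conclusions}

The worst-case min-entropy leakage of a Blowfish policy is, to within one bit, the logarithm of a routing number of its adjacency graph. This holds for approximate as well as pure privacy, and routing every database to a centre recovers the diameter bound of~\cite{ERZZ}. Leaving the first steps of each walk uncharged gives the corresponding quantity for high-probability and Shannon leakage. For count-constrained families these numbers reduce to single-letter formulae, which show how small $\delta$ must be before approximate privacy leaks at the same rate as pure privacy.

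Our formulae do not cover constraints that distinguish a pair of values which the secret graph leaves unprotected. Main Theorem~\ref{thm:main} still applies to such policies, but the available moves can then depend on the histogram, and we do not know whether a leakage rate always exists. The correct power of $\log\ell$ in the coding theorem, which lies between one and two, is also open.

\end{document}
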